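\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the \emph{energy shaping} and the \emph{Lyapunov constraint based} methods for non-simple Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grillo, Salomone and Zuccalli proved that a control law for a simple Hamiltonian system is given by the controlled Hamiltonians (CH) method whenever it has a simple (kinetic plus potential) Lyapunov function. We study what happens without that hypothesis. We consider Hamiltonians that are even in the momenta, any subbundle of actuators, and equilibria with zero momentum. We show that every law with an even Lyapunov function of positive definite fiber Hessian is globally a CH law, and that every exponentially stabilizing law is locally a CH law. Moreover, every globally asymptotically stabilizing law has a global CH form in a weaker sense: the shaped energy is semiconcave away from the equilibrium, and the data are smooth outside a closed set of codimension at least one. This needs no controllability assumption. The loss of smoothness is sometimes unavoidable: we give a globally stabilizing rational law for two harmonic oscillators that has no smooth CH form near the equilibrium. Hence the general Lyapunov constraint based method is strictly larger than the general CH method.
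\end{abstract}

\section{Introduction}

The \emph{energy shaping} or \emph{controlled Hamiltonians (CH) method} stabilizes an underactuated system with a feedback made of two terms \cite{cblmw,chang}. The first one makes the system conserve a new, positive definite energy, and the second one dissipates this energy through the actuators. The \emph{Lyapunov constraint based (LCB) method} \cite{gmn,gsz} asks for less: it produces all the control laws whose closed loop has a Lyapunov function. Every CH law is therefore an LCB law.

The main theorem of Ref.~\cite{gsz} is a partial converse. If the Hamiltonian and the Lyapunov function are both \emph{simple}, i.e.\ of the form kinetic plus potential energy, then the law is given by Chang's version \cite{chang} of the CH method. A related statement, again for simple Lyapunov functions, is Proposition 4 of \cite{dor}, and the later work \cite{gsz2} stays in the same class. For general Lyapunov functions there is the universality property of IDA-PBC \cite{osme}, by which asymptotically stable closed loops can be put in port-Hamiltonian form. There, however, the damping may act in any direction. In the CH method it must act \emph{along the actuators}, and this is what makes the comparison difficult.

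Having a simple Lyapunov function is a strong restriction, which already fails for open sets of linear stabilizing laws (see Remark \ref{circ}). The goal of this paper is to remove it. For Hamiltonians that are even in the momenta and equilibria with zero momentum, we prove that the converse holds:
\begin{itemize}
\item globally, for even Lyapunov functions with positive definite fiber Hessian, a case that contains the theorem of \cite{gsz};
\item locally, for all exponentially stabilizing laws;
\item globally, for all globally asymptotically stabilizing laws, if we accept a shaped energy that is semiconcave away from the equilibrium and data that are smooth outside a closed set of codimension at least one.
\end{itemize}
We also prove that, with smooth data, the unrestricted converse is false, even locally and even for a globally stabilized, controllable linear system.

Several of our tools come from other subjects. The Hamilton--Jacobi equation that we use is the one satisfied by the controllability function of Scherpen \cite{scherpen} and by the quasi-potential of Freidlin and Wentzell \cite{fw}. The associated splitting of a vector field into a dissipative and a conservative part appears in \cite{fw}. The local solution by an invariant Lagrangian manifold is classical. Smoothness of the quasi-potential on a dense open set is due to Day and Darden \cite{dd} (see \cite{mqsy} for a recent extension), for controls acting in all directions and under exponential attraction. For semiconcavity with degenerate controls, see \cite{cr}. Our regularity arguments follow the pattern of these works. Since we assume neither exponential attraction nor controllability in the global result, we do not use the quasi-potential itself, but glue infinitely many cost functions by means of time reversal.

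\bigskip

In Section 2 we recall both methods and collect some tools. Section 3 contains the two results with smooth data, and Section 4 the semiconcave one. In Section 5 we construct the counterexample and gather everything in a single theorem.

\bigskip

\textbf{Basic notation.} $Q$ is a connected manifold of dimension $n$, $M:=T^*Q$, and $\pi:M\to Q$ is the projection. Objects are smooth unless we say otherwise. For a vector field $Z$ and a function $F$ we write $Z\cdot F:=\langle dF,Z\rangle$. The Hamiltonian vector field of $H$ is $X_H$, and $\{F,H\}=X_H\cdot F$. By $\mathbb FF$ and $\mathbb F^2F$ we denote the first and second derivatives of $F$ along the fibers of $\pi$. We call $F$ \emph{even} if $F(-\alpha)=F(\alpha)$ for all $\alpha\in M$. Dimension of a subset means Hausdorff dimension.

\section{Preliminary definitions and results}

\subsection{The two methods}

We consider triples $(H,W,\alpha^\bullet)$, where $H:M\to\mathbb R$ is a Hamiltonian, $W\subset T^*Q$ is a subbundle with vertical lift $\mathcal W\subset TM$, and $X_H(\alpha^\bullet)=0$. A \emph{control law} is a vector field $Y\subset\mathcal W$ with $Y(\alpha^\bullet)=0$. Its closed loop is always denoted by
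\[
X:=X_H+Y.
\]
A function is \emph{positive definite} if it vanishes at $\alpha^\bullet$ and is positive elsewhere. The following are the laws produced by the general methods of \cite{gsz}.

\begin{definition}
A control law $Y$ is an \textbf{LCB law} if it has a Lyapunov function, i.e.\ a positive definite $V$ with $X\cdot V\le0$. It is a \textbf{CH law} on an open set $U\ni\alpha^\bullet$ if there exist on $U$ a positive definite function $\hat H$, a bivector $B$ and vertical vector fields $Z_g,Z_d$ such that
\begin{equation}\label{ch}
X=B^\sharp d\hat H+Z_g+Z_d,\qquad Z_g\cdot\hat H=0,\qquad Z_d\subset\mathcal W,\qquad Z_d\cdot\hat H\le0 .
\end{equation}
\end{definition}

The two remaining requirements of \cite{gsz}, namely $B^\sharp d\hat H+Z_g-X_H\subset\mathcal W$ and $Z_d(\alpha^\bullet)=-Z_g(\alpha^\bullet)$, follow from \eqref{ch}. Note also that \eqref{ch} implies
\begin{equation}\label{cons}
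X_0\cdot\hat H=0,\qquad\text{where}\quad X_0:=X-Z_d .
\end{equation}

\begin{definition}
A triple is \textbf{reversible} if $H$ is even and $\alpha^\bullet$ lies in the zero section.
\end{definition}

All triples with $H$ simple are reversible. For a reversible triple, the map $R(\alpha):=-\alpha$ satisfies
\begin{equation}\label{rev}
R(\alpha^\bullet)=\alpha^\bullet,\qquad R_*X_H=-X_H,\qquad R_*\mathcal W=\mathcal W .
\end{equation}

\subsection{Bivectors and semiconcave functions}

The next lemma is known (see \cite{mqr}). We prove it because we need the formula.

\begin{lemma}\label{biv}
If $X_0\cdot\hat H=0$ on an open set where the critical points of $\hat H$ are nondegenerate, then $X_0=B^\sharp d\hat H$ there, for some bivector $B$. Given a Riemannian metric, outside any neighborhood of the critical points we can take
\begin{equation}\label{B}
B^\sharp\xi=\frac{\langle\xi,\nabla\hat H\rangle X_0-\langle\xi,X_0\rangle\nabla\hat H}{|\nabla\hat H|^2}.
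\end{equation}
\end{lemma}

\emph{Proof.} Eq.~\eqref{B} works at regular points. In a chart $(x^i)$ around a critical point, the functions $w_i=\partial\hat H/\partial x^i$ are also coordinates. Regard the components $X_0^i$ as functions of $w$, put $\partial^j=\partial/\partial w_j$, and define
\[
B^{ij}(w):=\int_0^1t\,(\partial^jX_0^i-\partial^iX_0^j)(tw)\,dt .
\]
Differentiating $\sum_jw_jX_0^j=0$ gives $\sum_jw_j\partial^iX_0^j=-X_0^i$. Hence
\[
\sum_jB^{ij}w_j=\int_0^1\frac d{dt}\big[tX_0^i(tw)\big]\,dt=X_0^i(w).
\]
The condition on $B$ is affine, so a partition of unity ends the proof.\ \ \ $\square$

\bigskip

A function is \emph{locally semiconcave} if, in small charts, it is the sum of a concave function and a smooth one. This holds if, locally, it is touched from above at every point by functions defined on balls of a fixed radius and uniformly bounded in $C^2$. We shall use three published facts.

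\begin{description}
\item[F1] Locally semiconcave functions on a $d$-dimensional manifold are locally Lipschitz and are closed under finite minima. Limits of their differentials are supergradients, and their points of non-differentiability form a set of dimension at most $d-1$ \cite[Chapters 2--4]{cs}.
\item[F2] The critical values of a $C^\infty$ map between $d$-dimensional manifolds form a set of dimension at most $d-1$ \cite[3.4.3]{federer}.
\item[F3] If $\alpha^\bullet$ is globally asymptotically stable for $X$, there is a smooth, proper, positive definite $V$ with $X\cdot V<0$ outside $\alpha^\bullet$ \cite{wilson,fp}. In particular, $Y$ is then an LCB law.
\end{description}

\section{The CH method for non-simple functions}

\subsection{\emph{Even} Lyapunov functions}

We begin with a case in which the Lyapunov function itself is a shaped energy. The parity argument in the proof is taken from \cite{gsz}.

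\begin{theorem}\label{even}
Let $Y$ be a control law for a reversible triple. If $Y$ has an even Lyapunov function $V$ with $\mathbb F^2V$ positive definite everywhere, then $Y$ is a CH law on all of $M$, with $\hat H=V$.
\end{theorem}

\emph{Proof.} On each fiber, $V$ is strictly convex and has a critical point at $0$, so it tends to infinity. Thus $V$ has a unique critical point $\sigma=\sigma(\alpha)$ on each affine space $\alpha+W_{\pi(\alpha)}$. By the implicit function theorem, $\sigma$ is smooth. Its values lie in the set $\hat W$ where $\mathbb FV$ annihilates $W$.

On $\hat W$ we have $\{V,H\}=X\cdot V\le0$. Since $\hat W=-\hat W$ and $\{V,H\}$ is odd, it follows that $\{V,H\}=0$ on $\hat W$. Put $w:=\alpha-\sigma\in W$, and restrict to $W$ the forms
\[
P:=\int_0^1\mathbb F^2V(\sigma+tw)\,dt,\qquad r:=\int_0^1\mathbb F\{V,H\}(\sigma+tw)\,dt .
\]
Then $\{V,H\}(\alpha)=r(w)$, and $\langle\gamma,\mathbb FV(\alpha)\rangle=P(\gamma,w)$ for all $\gamma\in W$. Define $y_0(\alpha)\in W$ by $P(y_0,\cdot)=-r$, and let $Y_0$ be its vertical lift. We get $(X_H+Y_0)\cdot V=0$. So $Z_d:=Y-Y_0\subset\mathcal W$ satisfies $Z_d\cdot V=X\cdot V\le0$.

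Since $\mathbb FH$ and $\mathbb FV$ vanish on the zero section, the endomorphism
\[
\Psi_\alpha:=\Big(\int_0^1\mathbb F^2H(t\alpha)\,dt\Big)\Big(\int_0^1\mathbb F^2V(t\alpha)\,dt\Big)^{-1}
\]
of $T_qQ$, $q=\pi(\alpha)$, sends $\mathbb FV(\alpha)$ to $\mathbb FH(\alpha)$. Use a torsion-free connection to write $T_\alpha M=T_qQ\oplus T_q^*Q$, and define a bivector by
\[
B^\sharp(\gamma\oplus v):=\Psi_\alpha v\oplus(-\Psi_\alpha^*\gamma).
\]
Then $\pi_*B^\sharp dV=\mathbb FH=\pi_*X_H$. Consequently $Z_g:=X_H+Y_0-B^\sharp dV$ is vertical, and $Z_g\cdot V=0$.\ \ \ $\square$

\begin{remark}
If $H$ and $V$ are simple, then $\sigma$ is linear, and $P$ and $\Psi$ do not depend on the momenta. So $Z_g$ has terms of degrees $0$ and $2$ in the momenta, and the first one vanishes because $Z_g\cdot V=0$. These are the data of Chang's version of the method, and we recover the theorem of \cite{gsz}.

The extension is strict. The closed loop $\dot q=p$, $\dot p=-q/(1+p^2)$ conserves $V=q^2/2+p^2/2+p^4/4$. Its orbits are closed, so a simple Lyapunov function would be conserved too, and $\dot p$ would be a polynomial in $p$.
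\end{remark}

\subsection{Exponentially stabilizing laws}

In general the shaped energy has to be constructed anew. Given vector fields $G_1,\dots,G_m\subset\mathcal W$, define on $T^*M$
\begin{equation}\label{ham}
\mathcal H(x,\xi):=\langle\xi,X(x)\rangle+\tfrac12\sum_i\langle\xi,G_i(x)\rangle^2 .
\end{equation}
Wherever a function $\hat H$ solves $\mathcal H(x,d\hat H(x))=0$, the field
\begin{equation}\label{zd}
Z_d:=-\tfrac12\sum_i(G_i\cdot\hat H)\,G_i\subset\mathcal W
\end{equation}
satisfies $Z_d\cdot\hat H\le0$ and Eq.~\eqref{cons}.

We call $Y$ \emph{exponentially stabilizing} if all the eigenvalues of $A:=DX(\alpha^\bullet)$ have negative real part. Let $\mathcal R$ be the smallest subspace that contains $\mathcal W_{\alpha^\bullet}$ and is invariant under $DX_H(\alpha^\bullet)$. The triple is \emph{linearly controllable} if $\mathcal R=T_{\alpha^\bullet}M$.

\begin{theorem}\label{loc}
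An exponentially stabilizing law is a CH law on some neighborhood of $\alpha^\bullet$ if and only if the triple is linearly controllable. In that case we can take $Z_g=0$ and $\hat H$ with a nondegenerate minimum. For a reversible triple, every exponentially stabilizing law is a CH law near $\alpha^\bullet$.
\end{theorem}

\emph{Proof.} If a section of $\mathcal W$ vanishes at $\alpha^\bullet$, its linearization takes values in $\mathcal W_{\alpha^\bullet}$. So adding it to $X_H$ changes neither $\mathcal R$ nor the map $\bar A$ induced by the linearization on $T_{\alpha^\bullet}M/\mathcal R$. In particular, the eigenvalues of $\bar A$ have negative real part.

In the reversible case, $\bar A$ is similar to $-\bar A$ by \eqref{rev}. So the quotient is zero, and the last assertion follows from the first.

Suppose that \eqref{ch} holds. As $\hat H$ cannot increase along the orbit of $Z_d$ through $\alpha^\bullet$, we have $Z_d(\alpha^\bullet)=0$. By \eqref{cons}, $\alpha^\bullet$ is stable for $X_0$ and for $-X_0$. Hence $DX_0(\alpha^\bullet)$ has imaginary spectrum, and again the quotient is zero.

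Conversely, assume linear controllability. Work in a chart centered at $\alpha^\bullet$, take a local frame $G_i$ of $\mathcal W$, and let $G$ be the matrix with columns $G_i(0)$. The Gramian
\[
\Gamma:=\int_0^\infty e^{tA}GG^Te^{tA^T}dt
\]
is positive definite and solves $A\Gamma+\Gamma A^T+GG^T=0$. The Hamilton equations of $\mathcal H$ linearize at the origin to $\dot x=Ax+GG^T\xi$, $\dot\xi=-A^T\xi$. This system is hyperbolic, with unstable subspace $x=\Gamma\xi$. So the local unstable manifold is the graph of a smooth $1$-form.

The backward flow contracts this manifold and its tangent vectors, while preserving $\mathcal H$ and the symplectic form. Both therefore vanish on it. Thus the $1$-form is $d\hat H$, with $\hat H=\frac12x^T\Gamma^{-1}x+O(|x|^3)$ and $\mathcal H(x,d\hat H)=0$. Eq.~\eqref{zd} and Lemma \ref{biv} give \eqref{ch}.\ \ \ $\square$

\begin{remark}\label{circ}
Take $H=|p|^2/2$ and $W=T^*\mathbb R^2$, and consider the closed loop $\dot q=p$, $\dot p=-Kq-2p$, where $K$ has eigenvalues $1\pm i$. It is exponentially stable. If $V$ is an even Lyapunov function, then $X\cdot V$ attains its maximum value $0$ along $p=0$. Differentiating in $p$ gives $V_q=V_{pp}Kq$ there, so $V_{qq}=V_{pp}K$ at the origin. If $V_{pp}$ were positive definite, $K$ would have real spectrum. Hence this law, and every linear law close to it, is covered by Theorem \ref{loc} but neither by \cite{gsz} nor by Theorem \ref{even}.
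\end{remark}

\section{The CH method for semiconcave functions}

In this section the triple is reversible and $\alpha^\bullet$ is globally asymptotically stable for $X$. Fix $V$ as in \textbf{F3} and finitely many sections $g_1,\dots,g_m$ that span $\mathcal W$ at each point. Write $K_a:=\{V\le a\}$. For $b>0$ define
\[
b':=\max_{K_b}V\circ R,\qquad b'':=\max_{K_{b'}}V\circ R,\qquad b^*:=2b''.
\]
Then $K_b\subset R(K_{b'})\subset K_{b''}$. Also, $b^*>b$, and $b^*\to0$ as $b\to0$.

\subsection{A minimum cost function}

\begin{proposition}\label{block}
Given $0<a<b$, there are vector fields $G_i\subset\mathcal W$ and a lower semicontinuous function $c:M\to[0,\infty]$ such that:
\begin{enumerate}
\item $c$ does not increase along $X$, $c\le1$ on $K_b$, and $c=\infty$ outside $K_{b^*}$;
\item $\Omega:=\{c<\infty\}\setminus K_a$ is open, and $c$ is locally semiconcave on it;
\item $c$ is smooth on $\Omega\setminus S_c$, where $S_c$ is closed in $\Omega$ and has dimension at most $2n-1$;
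\item on $\Omega\setminus S_c$ we have $\mathcal H(x,dc)=0$, and $|dc|$ is bounded away from zero, locally uniformly in $\Omega$.
\end{enumerate}
\end{proposition}

\emph{Proof.} Let $G_i:=\kappa g_i$, where $\kappa$ is supported in $\{V<b^*\}$ and equals a large constant $\kappa_0$ on $K_{b''}$. Define $c(x)$ as the infimum of the cost $\frac12\int_0^T|u|^2dt$ over all $T\ge0$ and all solutions of
\begin{equation}\label{sys}
\dot x=X+\sum_iu_iG_i,\qquad u\in L^2,\quad x(0)\in K_a,\quad x(T)=x .
\end{equation}

\medskip
\emph{Step 1: item 1.} Prolonging a solution with $u=0$ shows that $c$ does not increase along $X$. Solutions cannot leave $K_{b^*}$, because $G_i=0$ and $X\cdot V<0$ near its boundary.

Let $\Phi_t$ be the flow of $X$, and choose $T$ with $R\Phi_TR(K_b)\subset K_a$. For $x\in K_b$, the curve $t\mapsto R\Phi_{T-t}R(x)$ goes from $K_a$ to $x$ inside $K_{b''}$. By \eqref{rev}, its velocity differs from $X$ by an element of $\mathcal W$, bounded uniformly in $x$ and $t$. So it solves \eqref{sys} with cost $O(\kappa_0^{-2})$. We fix $\kappa_0$ so that this cost is at most $1$.

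\medskip
\emph{Step 2: minimizers.} Fix a compact set $E\subset M\setminus K_a$ and a number $C>0$, and consider the points $x\in E$ with $c(x)\le C$. ``Uniform'' will mean independent of such $x$ and of the solution chosen.

Call a solution \emph{reduced} if it meets $K_a$ only at $t=0$. Discarding an initial piece reduces any solution without increasing its cost. Let $\delta>0$ be the minimum of $-X\cdot V$ on $\{a\le V\le b^*\}$. Along a reduced solution, $\dot V\le-\delta+C_1|u|$ for a constant $C_1$, so
\[
0<\min_EV-a\le-\delta T+C_1\sqrt T\,\|u\|_{L^2}.
\]
Hence, for costs at most $C+1$, both $T$ and $\|u\|_{L^2}$ are uniformly bounded above and away from zero.

A sequence of such solutions has a subsequence along which the times and the initial points converge, and the controls (extended by zero) converge weakly. Since \eqref{sys} is affine in $u$, the curves converge uniformly to a solution. Its cost is at most the lower limit of the costs. Thus $c$ is lower semicontinuous, and $c(x)$ is attained by a reduced solution.

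\medskip
\emph{Step 3: item 2.} Let $(x(\cdot),u,T)$ be a reduced minimizer ending at $x$. For $(y,\tau,v)$ near $(x,1,u)$ in $M\times L^\infty\times L^2$, consider the solution of $\dot x=\tau X+\sum v_iG_i$ that is at $y$ at time $T$. Let $F(y,\tau,v)$ be the value of $V$ at its initial point. If $F=a$, a change of time turns this curve into a solution of \eqref{sys} with cost
\[
J(\tau,v)=\int_0^T\frac{|v|^2}{2\tau}\,dt .
\]
Let $\eta(t)$ solve the adjoint variational equation along $x(\cdot)$, with $\eta(0)=dV$. At $(x,1,u)$ we have
\begin{equation}\label{var}
dF(\dot y,\dot\tau,\dot v)=\langle\eta(T),\dot y\rangle-\int_0^T\Big\langle\eta,\dot\tau X+\sum_i\dot v_iG_i\Big\rangle dt,
\end{equation}
where $\dot y,\dot\tau,\dot v$ denote variations. By Gronwall's inequality, $|\eta|$ is uniformly bounded above and away from zero.

The function $\langle\eta,X\rangle$ is at most $-\delta$ at $t=0$, and its derivative is $O(1+|u|)$. So there is a uniform $t_0\in(0,T]$ such that
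\begin{equation}\label{t0}
\langle\eta,X\rangle\le-\delta/2\qquad\text{on }[0,t_0].
\end{equation}
Let $\tau_s$ equal $1+s$ on $[0,t_0]$ and $1$ afterwards. The function $(y,s)\mapsto F(y,\tau_s,u)$ is uniformly bounded in $C^2$ on a uniform neighborhood of $(x,0)$, again by Gronwall's inequality. Its $s$-derivative at $(x,0)$ is at least $\delta t_0/2$. So $F=a$ has a solution $s(y)$ with $s(x)=0$, defined on a ball of uniform radius and uniformly bounded in $C^2$. The function $c_x(y):=J(\tau_{s(y)},u)$ satisfies $c\le c_x$, with equality at $x$. This proves item 2.

\medskip
\emph{Step 4: item 4.} The pair $(1,u)$ minimizes $J$ under the constraint $F(x,\cdot,\cdot)=a$, which is regular by \eqref{t0}. So there is a multiplier $\lambda$ such that $\xi:=\lambda\eta$ satisfies
\begin{equation}\label{mult}
u_i=\langle\xi,G_i\rangle,\qquad\langle\xi,X\rangle=-\tfrac12|u|^2 .
\end{equation}
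Therefore $(x(t),\xi(t))$ is an orbit of the Hamiltonian \eqref{ham} in the level $\mathcal H=0$. Eqs.~\eqref{t0} and \eqref{mult} give $0\le\lambda\le2C/(\delta t_0)$. The lower bound on $\|u\|_{L^2}$ gives a uniform positive lower bound on $\lambda$. Finally, \eqref{var} and \eqref{mult} give $dc_x(x)=\xi(T)$. Hence $dc(x)=\xi(T)$ whenever $c$ is differentiable at $x$, and item 4 holds at all such points.

\medskip
\emph{Step 5: item 3.} Evaluating \eqref{mult} at $t=0$, we see that $x(0)$ belongs to the hypersurface
\[
\Sigma:=\Big\{V=a,\ \sum_i(G_i\cdot V)^2>0\Big\},\qquad\text{and that}\qquad
\lambda=\frac{-2\,X\cdot V}{\sum_i(G_i\cdot V)^2}
\]
at that point. For $(x_0,T)\in\Sigma\times(0,\infty)$, follow the orbit of $\mathcal H$ that starts at $\lambda(x_0)\,dV(x_0)$. Let $\psi(x_0,T)\in M$ be its base point at time $T$, and $\mathcal J(x_0,T)$ its cost. These maps are smooth on an open subset of a $2n$-dimensional manifold. For $x\in\Omega$, the set
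\[
\mathcal M(x):=\{\psi=x,\ \mathcal J=c(x)\}
\]
is not empty. Each of its elements is a reduced minimizer: since $u(0)\ne0$, discarding an initial piece would lower the cost.

Suppose that $c$ is differentiable at $x$. Then $\mathcal M(x)$ has a single element, obtained by following the orbit through $dc(x)$ backward until it first lies over $K_a$. Let $y_k\to x$ and $m_k\in\mathcal M(y_k)$. By the bounds on $T$ and $\lambda$, the $m_k$ stay in a compact subset of $\Sigma\times(0,\infty)$, and their orbits stay in a compact subset of $T^*M$. As $c$ is continuous on $\Omega$, every limit point of $m_k$ lies in $\mathcal M(x)$. So $m_k$ converges to that single element.

If $x$ is also a regular value of $\psi$, it follows that $c=\mathcal J\circ\psi^{-1}$ near $x$, for a local inverse of $\psi$. Let $S_c$ be the set of points of $\Omega$ near which $c$ is not smooth. It is closed in $\Omega$, and by \textbf{F1} and \textbf{F2} its dimension is at most $2n-1$.\ \ \ $\square$

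\subsection{A global shaped energy}

The function $c$ is of no use on $K_a$, where it vanishes, or where it is infinite. We now cover both regions with other functions of the same kind.

\begin{theorem}\label{glob}
Let $Y$ be a control law for a reversible triple that makes $\alpha^\bullet$ globally asymptotically stable. Then there are a function $\hat H:M\to\mathbb R$ and a closed set $S\subset M$ of dimension at most $2n-1$ such that:
\begin{enumerate}
\item $\hat H$ is continuous, proper, positive definite, non-increasing along every trajectory of $X$, and locally semiconcave outside $\alpha^\bullet$;
\item on $M\setminus S$, the function $\hat H$ is smooth and \eqref{ch} holds, with $Z_g=0$ and with $B$ and $Z_d$ smooth;
\item $B$ and $Z_d$ are bounded on $E\setminus S$ for every compact set $E\not\ni\alpha^\bullet$.
\end{enumerate}
If $Y$ is also exponentially stabilizing, we can arrange that $\alpha^\bullet\notin S$.
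\end{theorem}

\emph{Proof.} Choose numbers $b_j>0$, $j\in\mathbb Z$, with $b_j^*\le b_{j+1}$, tending to $0$ as $j\to-\infty$ and to $\infty$ as $j\to\infty$. Write $K^j:=K_{b_j}$. Let $c_j$, $\Omega_j$, $S_j$ be given by Proposition \ref{block} for $(a,b)=(b_{j-1},b_j)$. Thus $c_j\le1$ on $K^j$, and $c_j=\infty$ outside $K^{j+1}$.

By Sard's theorem, some $\beta\in(2,3)$ is a regular value of all the functions
\[
\frac{1+c_{j-1}}{1+c_j}\qquad\text{on}\quad(\Omega_{j-1}\setminus S_{j-1})\cap(\Omega_j\setminus S_j).
\]
Define
\[
L_j:=\beta^j(1+c_j),\qquad\hat H:=\inf_jL_j .
\]
Clearly $\hat H$ does not increase along $X$, and $\hat H(\alpha^\bullet)=0$.

Let $x\in K^j\setminus K^{j-1}$. Then $x\in\Omega_j$ and $L_j(x)\le2\beta^j<\beta^{j+1}$. On the other hand, $L_i\ge\beta^{j+1}$ for $i>j$, and $L_i=\infty$ near $x$ for $i\le j-2$. Consequently,
\[
\hat H=\min(L_{j-1},L_j)\ \text{ near }x,\qquad\beta^{j-1}\le\hat H(x)\le2\beta^j .
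\]
Call an index $i$ \emph{active} at $x$ if $L_i(x)=\hat H(x)$. In that case $x\in\Omega_i$. By lower semicontinuity, an index that is not active at $x$ is not active near $x$. Item 1 now follows from Proposition \ref{block} and the above bounds.

Let $M\setminus S$ be the set of points $x\neq\alpha^\bullet$ with exactly one active index $i$ and with $x\notin S_i$. This set is open. Its complement is contained in the union of $\{\alpha^\bullet\}$, the sets $S_j$, and the $\beta$-levels of the above quotients, which are hypersurfaces. So $\dim S\le2n-1$.

Near a point outside $S$ we have $\hat H=L_i$. Define $Z_d$ by \eqref{zd}, using $c_i$ and its vector fields. Then $Z_d\cdot\hat H\le0$ and \eqref{cons} holds. Define $B$ by \eqref{B}. This gives item 2. Item 3 holds because $|dc_i|$ is bounded above and away from zero, locally uniformly in $\Omega_i$.

Now suppose that $Y$ is exponentially stabilizing. Let $\hat H_0$ be given by Theorem \ref{loc}, on a small ball where $\alpha^\bullet$ is its only critical point. Choose $e>0$ with $\{\hat H_0\le e\}$ compact. Discard the indices $j<0$, and redefine
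\[
L_0:=\frac{\hat H_0}{e-\hat H_0}\ \text{ on }\{\hat H_0<e\},\qquad L_0:=\infty\ \text{ elsewhere}.
\]
This function is lower semicontinuous and does not increase along $X$. Where it is finite, it satisfies \eqref{cons} with the field $Z_d$ of $\hat H_0$.

Choose $b_0<b_1$ so that $L_0\le1$ on $K^0$ and $L_0=\infty$ outside $K^1$, and continue with $b_{j+1}\ge b_j^*$ for $j\ge1$. Replace the quotient with $j=1$ by $L_0/(1+c_1)$. Then $\hat H=L_0$ near $K^0$, and the previous argument applies outside $K^0$. Lemma \ref{biv} provides a bivector that is smooth at $\alpha^\bullet$ too.\ \ \ $\square$

\begin{remark}
Semiconcavity and item 3 constrain $\hat H$ also at the points of $S$, and without reversibility the theorem is false. Take $H=-qp$ on $T^*\mathbb R$ and $Y=-2p\,\partial_p$, so that $X=-q\,\partial_q-p\,\partial_p$. Suppose that $\hat H$ exists, and let $x$ minimize it on the line $q=1$. Approaching $x$ from outside $S$, we obtain $X(x)=B^\sharp\xi+Z$, with $Z$ vertical and $\xi$ a supergradient at $x$. By minimality $\xi$ annihilates $\partial_p$, and hence also $X(x)$. So $\xi=0$ and $X(x)$ is vertical, which is false.
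\end{remark}

\section{Comparison of the general methods}

\subsection{An LCB law for two oscillators}

On $T^*\mathbb R^2$, with coordinates $x=(q_1,q_2,p_1,p_2)$ and $\alpha^\bullet=0$, let
\[
I_1:=\tfrac12(p_1^2+q_1^2),\qquad I_2:=\tfrac12(p_2^2+2q_2^2),\qquad H:=I_1+I_2,\qquad D:=I_1-I_2,
\]
and let $\mathcal W$ be spanned by $g:=\partial_{p_1}+\partial_{p_2}$. This system is simple, linear and controllable. Consider the law $Y=ug$, where
\begin{equation}\label{law}
u:=\frac{\varepsilon\,v}{(1+H)^2},\qquad v:=-D\,(p_1-2p_2)-H^2(2p_1+p_2),\qquad\varepsilon>0 .
\end{equation}

Let $\mathbb T_I$ be the torus on which $(I_1,I_2)=I$, and denote by a bar the average over these tori. Note that $g\cdot I_j=p_j$ and $\overline{p_ip_j}=\delta_{ij}I_j$. The field $X_H$ acts semisimply on homogeneous polynomials. As the frequencies are $1$ and $\sqrt2$, its kernel consists of the polynomials in $I$. So, for every homogeneous polynomial $h$, the equation
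\begin{equation}\label{hom}
X_H\cdot\chi=\bar h-h
\end{equation}
has a homogeneous polynomial solution of the same degree.

\begin{proposition}\label{islcb}
For small $\varepsilon$, the law \eqref{law} makes the origin globally asymptotically stable. It has a proper rational Lyapunov function whose Hessian is positive definite everywhere.
\end{proposition}

\emph{Proof.} Put $F:=2I_1+I_2$ and $h:=v\,(g\cdot F)=v\,(2p_1+p_2)$. Then
\[
\bar h=-2D^2-H^2(4I_1+I_2)\le-H^3 .
\]
Solve \eqref{hom} with a polynomial $\chi$ having terms of degrees $4$ and $6$. Set $\tilde\chi:=\chi/(1+H)^2$ and $V:=F+\varepsilon\tilde\chi$. The Hessian of $\tilde\chi$ is bounded, so that of $V$ is uniformly positive definite for small $\varepsilon$. In particular, $V$ is proper and positive definite. Both $|u|/\varepsilon$ and $|g\cdot\tilde\chi|$ are bounded by a constant times $H^{3/2}/(1+H)$. Hence, with $C$ independent of $\varepsilon$,
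\[
X\cdot V=\frac{\varepsilon\bar h}{(1+H)^2}+\varepsilon u\,(g\cdot\tilde\chi)\le-\frac{(\varepsilon-C\varepsilon^2)H^3}{(1+H)^2}.\qquad\square
\]

\subsection{An obstruction to smooth energy shaping}

We must exclude every positive definite $\hat H$, including those with zero Taylor series. For that reason we shall expand $Z_d$, and not $\hat H$.

By a \emph{sector} we mean the set of points $x$ such that $I(x)$ lies in a given closed convex cone of the quadrant. A function on a sector minus the origin is \emph{elementary of degree $d$} if it is a finite sum of products of a homogeneous polynomial in $x$ and a smooth homogeneous function of $I$, each product having degree $d$ in $x$. Since functions of $I$ are constant along $X_H$, Eq.~\eqref{hom} can be solved within this class. The next lemma combines averaging with Chetaev's instability argument \cite{khalil}.

\begin{lemma}\label{esc}
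Let $\hat H$ be positive definite near $0$. On a sector $\mathcal C$ minus the origin, and near the latter, consider a vector field
\[
Z=\pm X_H+wg+O(|x|^4),\qquad Z\cdot\hat H\le0,
\]
with $w$ elementary of degree $3$. Then neither of the following can happen.
\begin{enumerate}
\item A homogeneous polynomial $N(I)$ vanishes on $\partial\mathcal C$, is positive somewhere in $\mathcal C$, and satisfies $\overline{w\,(g\cdot N)}>0$ on $\mathcal C\setminus\{0\}$.
\item On $\mathcal C\setminus\{0\}$, the vector $\overline{wp}\in\mathbb R^2$ is a positive multiple of a fixed point $I^0$ in the interior of the cone that defines $\mathcal C$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Assume 1. Let $d$ be the degree of $N$ in $x$, and put $h:=w\,(g\cdot N)$. Take $\chi$ elementary of degree $d+2$ with $\pm X_H\cdot\chi=\bar h-h$, and define
\[
\tilde N:=N+\chi-CH^{d/2+1}.
\]
For large $C$ we have $\tilde N\le0$ on $\partial\mathcal C$. Also, $\tilde N$ is positive at points of $\mathcal C$ arbitrarily close to $0$. Moreover, $Z\cdot\tilde N=\bar h+O(|x|^{d+3})$, which is positive for $0<|x|\le r$ if $r$ is small.

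Take $0<e<\min_{|x|=r}\hat H$. On the compact set $\mathcal C\cap\{|x|\le r,\ \hat H\le e\}$, the function $\tilde N$ has a positive maximum. It is attained at a point interior to $\mathcal C$ and to the ball. The orbit of $Z$ from this point stays in the set for a short time and increases $\tilde N$, which is absurd.

Assume 2. Shrink the sector to $\{\ell_1(I)\ge0,\ \ell_2(I)\ge0\}$, where $\ell_1,\ell_2$ are independent linear forms that are positive at $I^0$. For $N=\ell_1\ell_2$, the average $\overline{w\,(g\cdot N)}=dN(\overline{wp})$ is a positive multiple of $\ell_1(I^0)\ell_2+\ell_2(I^0)\ell_1$. So we are in case 1.\ \ \ $\square$

\begin{theorem}\label{counter}
The law \eqref{law} is not a CH law on any neighborhood of the origin.
\end{theorem}

\emph{Proof.} Suppose that \eqref{ch} holds, and write $Z_d=zg$. By \eqref{cons},
\begin{equation}\label{adm}
(\pm X_0+\lambda zg)\cdot\hat H\le0\qquad\text{for every function }\lambda\ge0 .
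\end{equation}
Let $z_k$ be the Taylor term of $z$ of degree $k$. We have $u=u_3+O(|x|^5)$, with
\begin{equation}\label{u3}
u_3=-\varepsilon D\,(p_1-2p_2),\qquad\overline{u_3p}=-\varepsilon D\,(I_1,-2I_2).
\end{equation}
Below, $I^0$ is always in the open quadrant. If $z_k$ does not vanish identically on $\mathbb T_{I^0}$, then, by analyticity, the matrix $\mathbb G_k:=\overline{z_k^2\,pp^T}$ is positive definite on a narrow sector around that torus.

\medskip
\emph{Step 1: $z=O(|x|^3)$.} Otherwise, let $z_k$, with $k\le2$, be the first nonzero term, and choose $I^0$ as above. Define
\[
\lambda:=z_k\,(\theta\cdot p),\qquad\theta:=\mathbb G_k^{-1}\big(H^2I^0-\overline{u_3p}\big).
\]
This function is elementary of degree $3-k>0$, so $|\lambda|\le1$ near $0$. By \eqref{adm}, the field $X+\lambda zg=X_0+(1+\lambda)zg$ satisfies the hypotheses of Lemma \ref{esc}, with $w=u_3+\lambda z_k$. But $\overline{wp}=H^2I^0$, which is case 2.

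\medskip
\emph{Step 2: $z_3\ne0$.} Otherwise, $-X_0$ satisfies the hypotheses of the lemma with $w=-u_3$. For $N=I_1-2I_2$ we have $\overline{w\,(g\cdot N)}=\varepsilon D\,(I_1+4I_2)$. This is positive on $\{N\ge0\}\setminus\{0\}$, which is case 1.

\medskip
\emph{Step 3: a separating vector.} Put $f:=\overline{(u_3-z_3)p}$. We claim that, if $z_3$ does not vanish identically on $\mathbb T_{I^0}$, there is $a\in\mathbb R^2\setminus\{0\}$ such that
\begin{equation}\label{sep}
z_3\,(a\cdot p)\le0\ \text{ on }\mathbb T_{I^0},\qquad a\cdot I^0\ge0,\qquad a\cdot f(I^0)=0 .
\end{equation}

Observe that the first condition determines $a$ up to a positive factor. Indeed, $p(\mathbb T_{I^0})$ is a neighborhood of $0$. So, for two nonzero solutions $a,a'$ that are not positively proportional, $(a\cdot p)(a'\cdot p)<0$ on a nonempty open subset of the torus. Then $z_3$ would vanish there, and hence on the whole torus.

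Let $\mathcal P\subset\mathbb R^2$ be the set of vectors $\overline{\lambda_0z_3p}\,(I^0)$, where $\lambda_0$ is a polynomial that is positive on $\mathbb T_{I^0}$. It is a convex cone. It is open, as one sees by adding $z_3\,(\theta\cdot p)$ to $\lambda_0$, with $\theta$ small.

Fix $s=\pm1$, and suppose that $tI^0-sf(I^0)\in\mathcal P$ for some $t>0$. Let $H^0:=I_1^0+I_2^0$. Multiplying the homogeneous terms of the corresponding $\lambda_0$ by powers of $H/H^0$, we make it elementary of degree $0$ without changing it on the torus. Define
\[
\lambda:=\lambda_0+z_3\,(\theta\cdot p),\qquad
\theta:=\mathbb G_3^{-1}\Big(t\,(H/H^0)^2I^0-sf-\overline{\lambda_0z_3p}\Big).
\]
Then $\lambda$ has degree $0$ and $\theta(I^0)=0$, so $\lambda>0$ on a narrow sector. The field $sX_0+\lambda zg$ has $w=s(u_3-z_3)+\lambda z_3$, and $\overline{wp}=t\,(H/H^0)^2I^0$. This contradicts \eqref{adm} and Lemma \ref{esc}.

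Thus $\mathcal P$ is disjoint from the half-line $\{tI^0-sf(I^0):t>0\}$. So some $a_s\ne0$ is non-positive on $\mathcal P$ and non-negative on the half-line. By the density of polynomials, $z_3\,(a_s\cdot p)\le0$ on the torus. Also, $a_s\cdot I^0\ge0$ and $s\,a_s\cdot f(I^0)\le0$. As $a_1$ and $a_{-1}$ are positively proportional, the claim follows.

\medskip
\emph{Step 4: the form of $z_3$.} Eq.~\eqref{sep} implies that
\[
a\cdot\overline{u_3p}=\overline{z_3\,(a\cdot p)}<0\qquad\text{at }I^0 .
\]
But $\overline{u_3p}=0$ where $D=0$. Hence $z_3$ vanishes on the quadric $D=0$. Divide $z_3$ by $D$ as polynomials in $p_1$. The remainder has degree at most one in $p_1$, and it has two roots for an open set of values of the other variables. So it is zero, and
\[
z_3=D\,(b\cdot p+b_0\cdot q)
\]
for constant vectors $b,b_0$, not both zero.

Now \eqref{sep} applies on every torus with $D\neq0$. Using its first condition at $(q,p)$ and at $(-q,p)$, we get $|b_0\cdot q|\le|b\cdot p|$ where $a\cdot p\ne0$, and so on the whole torus. At the four points with $p=0$, this forces $b_0=0$.

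By uniqueness, $a$ is a positive multiple of $-Db$. The second condition in \eqref{sep} then says that $D\,(b\cdot I)\le0$ on the open quadrant. Therefore $b\cdot I$ vanishes for $I_1=I_2$, i.e.\ $b=-\mu\,(1,-1)$ with $\mu\ne0$. By \eqref{u3},
\[
f=D\,\big((\mu-\varepsilon)I_1,\ (2\varepsilon-\mu)I_2\big).
\]
The third condition in \eqref{sep} becomes $(\mu-\varepsilon)I_1+(\mu-2\varepsilon)I_2=0$ on an open set. So $\varepsilon=\mu=2\varepsilon$, a contradiction.\ \ \ $\square$

\subsection{The equivalence and its limits}

Theorems \ref{even}, \ref{loc}, \ref{glob} and \ref{counter}, together with Proposition \ref{islcb}, give the following result.

\begin{theorem}
For every reversible triple, and in particular for every simple one:
\begin{enumerate}
\item the LCB and the CH methods produce the same control laws on $M$ when both are restricted to even functions with positive definite fiber Hessian;
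\item every exponentially stabilizing law is a CH law near $\alpha^\bullet$;
\item every globally asymptotically stabilizing law has a global CH form, in the semiconcave sense of Theorem \ref{glob}.
\end{enumerate}
With smooth data, the general CH method is strictly included in the general LCB method. The word ``even'' cannot be removed from item 1, and ``exponentially'' cannot be replaced by ``asymptotically'' in item 2, nor even by ``globally asymptotically''.
\end{theorem}

For the law \eqref{law}, the set $S$ of Theorem \ref{glob} necessarily contains $\alpha^\bullet$. For a law that is both globally asymptotically and exponentially stabilizing, $S$ can be kept away from $\alpha^\bullet$. We have not determined whether it can then be chosen empty.

\end{document}
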